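\documentclass[11pt]{article}
\usepackage[british]{babel}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Bin}{Bin}

\title{Optimality of Single Labelling under Finite Budgets and Clipped Votes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Benchmarks for classifiers and reward models are built from noisy human labels, and a fixed budget can buy either more items or more labels per item. Dorner and Hardt proved that, for large budgets, one label per item identifies the better of two binary classifiers more often than majority voting does. They conjectured the same for every budget. We settle this conjecture by treating a majority vote as a clipped log ratio and splitting the comparison into a sampling term, a clipping term, and a tie term. There are two main results. (1) \emph{Fixed designs}: the conjecture holds whenever the classifiers disagree with probability at most $4/5$, and it fails for every disagreement probability in $(4/5,1)$. If ties are broken by a coin, the restriction disappears. (2) \emph{Adaptive designs}: for a constant noise rate and disagreement probability at most $1/2$, single labelling is minimax optimal at every budget among all adaptive labelling strategies and all decision rules. The special cases include every pair of classifiers with mean accuracy at least $60\%$ in (1), and a counterexample for three classes. When items also have a price, single labelling always has a better error exponent than majority voting if and only if an item costs at most $\pi/2-1$ labels.
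\end{abstract}

\section{Introduction}

Test sets are used to decide which of two models is better. Their labels are often noisy, as with the human preferences on which reward models are evaluated. The usual remedy is to label each item several times and keep the majority. Under a fixed budget, this reduces the number of items.

\citet{dorner2024} compared $n$ items with $K$ labels each against $nK$ items with one label each. They showed that the second design is more likely to rank two binary classifiers correctly once $n$ exceeds a threshold that depends on the instance. On the basis of extensive computation, they conjectured that this holds for every $n\ge1$. They also raised the questions of adaptive labelling and of more than two classes. Their proof compares large-deviation exponents, and two difficulties put the finite-budget problem beyond its reach.

\emph{Parity and ties.} Only items on which the classifiers disagree carry information, and their number is random. The value of $k$ informative labels is not concave in $k$, because $2j$ votes are no better than $2j-1$. In addition, a larger test set can be more likely to end in a tie.

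\emph{Data-dependent designs.} A benchmark builder may request further labels only where the earlier ones conflict. The items then have different weights and compete for the same budget, so the score is no longer a sum of independent terms.

A similar budget question arises in the analysis of reinforcement learning from human feedback (RLHF) by \citet{tang2026}. They study an estimator built from $n$ prompts, $K$ rollouts per prompt, and a clipped log ratio. By inserting intermediate objectives, they separate the effect of two-stage sampling from the effect of clipping, and they read a budget allocation off the resulting bound. Repeated labelling has the same structure: items play the role of prompts, labels play the role of rollouts, and a majority vote is a clipped log-likelihood ratio. We decompose the gap in the exact success probability and determine the sign of each part:
(1) a \emph{sampling term}, which always favours more items;
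(2) a \emph{clipping term}, which never favours the majority vote; and
(3) a \emph{tie term}, which cannot favour the majority vote unless the disagreement probability exceeds $4/5$.
This settles the conjecture (Theorem~\ref{thm:fixed}). A change of measure then lets us compare a repeated label with a fresh one after an arbitrary history, which gives optimality among adaptive designs (Theorem~\ref{thm:adaptive}).

Two consequences for benchmark design follow:
(1) \emph{clipping threshold}: under the conditions of Theorem~\ref{thm:adaptive}, soft or partly clipped votes do not make repeated labelling worthwhile;
(2) \emph{budget allocation}: for large budgets, single labelling stays ahead of majority voting on every admissible instance exactly when an item costs at most $\pi/2-1\approx0.571$ labels.

\section{Related Work}

\paragraph{Label budgets for model comparison}
The closest work is \citet{dorner2024}, whose model we use. Their theorem is asymptotic and concerns majority voting with a fixed number of labels per item. We are not aware of an earlier proof or refutation of their conjecture. \citet{balachandran2026} bounds the number of labels needed to certify a model update when the auditor can direct labels to disagreements. Here the benchmark is built without access to the classifiers.

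\paragraph{Repeated labels for training}
\citet{sheng2008} show that repeated labelling can improve training data. \citet{khetan2018} give conditions under which single labels are preferable for learning. These works measure the quality of a trained model, whereas we measure the probability of a correct ranking.

\paragraph{Two-stage sampling in RLHF}
\citet{tang2026} find that one rollout per prompt minimises their concentration bound under uniform costs, and they then introduce a separate cost per prompt. We borrow their cost model. Minimising an upper bound does not order the true error probabilities, so the comparison needs a new argument here.

\paragraph{Tools}
The formula for the increments of the majority function, and the superiority of a direct majority over a majority of majorities, are classical in work on the Condorcet jury theorem; see \citet{boland1989}. The first step of Lemma~\ref{lem:relabel} is a form of the comparison between a tree and its ``stringy'' version due to \citet{evans2000}. Positivity of the characteristic function of a lazy random walk is a standard device in Littlewood--Offord theory \citep[Chapter~7]{tao2006}. Lemma~\ref{lem:polya} is a binomial analogue of a Gaussian inequality of \citet{polya1949}. We prove all the versions that we use.

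\section{Preliminaries}

\paragraph{Items and labels}
Items are drawn independently. An item $X$ has a true label $Y\in\{-1,1\}$. Given the item, each requested label independently equals $Y$ with probability $(1+t(X))/2$, where $t(X)\in[0,1]$ is the \emph{reliability}.

There are two classifiers. Let $E_b$ be the event that only the better one is right, and $E_w$ the event that only the worse one is right. Write
\[
\alpha=\Pr(E_b)>\beta=\Pr(E_w),\qquad d=\alpha+\beta,\qquad a=\frac{\alpha-\beta}{d}.
\]
Thus $d$ is the disagreement probability. We assume $d<1$, which is automatic if both accuracies are at least $1/2$. Conditionally on disagreement, let $\Theta=t(X)$ on $E_b$ and $\Theta=-t(X)$ on $E_w$, and put $\theta=\E[\Theta]$. For a constant reliability $t$, we have $\theta=at$.

\paragraph{Clipped votes}
If the classifiers agree on item $i$, set $Z_{i,j}=0$. Otherwise, set $Z_{i,j}=1$ if its $j$th label matches the better classifier, and $Z_{i,j}=-1$ if it matches the worse one. With $n$ items, $K$ labels per item, and threshold $\tau>0$, the score is
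\[
\widehat J^{\,\tau}_{n,K}=\sum_{i=1}^n\clip\Big(\sum_{j=1}^K Z_{i,j},-\tau,\tau\Big).
\]
For a constant reliability in $(0,1)$, the inner sum is proportional to the log-likelihood ratio between the two classifiers' answers. For odd $K$ and $\tau=1$, the score is the difference between their numbers of correct answers under majority-vote labels.

Let $f_k(u)=\E[\sign(\epsilon_1+\dots+\epsilon_k)]$, where the $\epsilon_i$ are independent signs with mean $u$, and $\sign(0)=0$. In particular, $f_0=0$. Let $S_n(u)$ be a sum of $n$ independent variables that equal $\pm1$ with probabilities $d(1\pm u)/2$, and $0$ otherwise. For odd $K$,
\[
\widehat J^{\,1}_{n,K}\sim S_n(\theta_K),\quad\text{where }\theta_K=\E[f_K(\Theta)],
\qquad\text{and}\qquad
\widehat J^{\,1}_{nK,1}\sim S_{nK}(\theta).
\]

\paragraph{Success probability}
Define $A_n(u)=\E[\sign S_n(u)]$ and $T_n(u)=\Pr(S_n(u)=0)$. For $\lambda\in\{0,1/2\}$, the probability of a correct ranking is
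\begin{equation}\label{eq:success}
W_n^\lambda(u)=\Pr(S_n(u)>0)+\lambda T_n(u)=\frac{1+A_n(u)-(1-2\lambda)T_n(u)}{2}.
\end{equation}
A tie counts as a failure when $\lambda=0$, and is broken by a fair coin when $\lambda=1/2$.

\paragraph{The conjecture}
Let $t_b=\E[t(X)\mid E_b]$ and $t_w=\E[t(X)\mid E_w]$, with expectations given $E_w$ read as $0$ if $\beta=0$. \citet{dorner2024} assume that labels are better than chance, and that neither their reliability nor its variation favours the worse classifier. In our notation, these assumptions give
\begin{equation}\label{eq:dh}
\begin{gathered}
t_b>0,\qquad t_b\ge t_w,\\
\alpha\big(f_K(t_b)-\E[f_K(t(X))\mid E_b]\big)\ge\beta\big(f_K(t_w)-\E[f_K(t(X))\mid E_w]\big).
\end{gathered}
\end{equation}
Every constant positive reliability satisfies \eqref{eq:dh}. The conjecture states that, for odd $K\ge3$,
\begin{equation}\label{eq:conj}
W^0_{nK}(\theta)>W^0_n(\theta_K)\qquad\text{for every }n\ge1.
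\end{equation}

\section{Main Results}

In Sections~\ref{sec:decomp}--\ref{sec:fixed}, $n\ge1$ is arbitrary and $K\ge3$ is odd.

\subsection{Decomposing the Success Gap}\label{sec:decomp}

We work under a condition that is implied by \eqref{eq:dh}, as Lemma~\ref{lem:noise} will show.

\begin{assumption}[Admissible noise]\label{ass:noise}
We have $\theta>0$ and $\theta_K\le\bar\theta$, where $\bar\theta=f_K(\theta)$.
\end{assumption}

Let $N\sim\Bin(n,d)$ be the number of disagreements among $n$ items. Let $N^\circ$ be the largest odd integer not exceeding $N$, with $N^\circ=0$ if $N=0$. Our intermediate quantity is $\E[f_{KN^\circ}(\theta)]$. It corresponds to an experiment in which votes arrive in groups of $K$ but are pooled without clipping.

\begin{lemma}[Success gap decomposition]\label{lem:decomp}
Under Assumption~\ref{ass:noise}, for $\lambda\in\{0,1/2\}$,
\begin{align*}
2\big(W^\lambda_{nK}(\theta)-W^\lambda_n(\theta_K)\big)
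\ge{}&\underbrace{A_{nK}(\theta)-\E[f_{KN^\circ}(\theta)]}_{\text{sampling term}}
+\underbrace{\E[f_{KN^\circ}(\theta)]-A_n(\bar\theta)}_{\text{clipping term}}\\
&+(1-2\lambda)\underbrace{\big(T_n(\bar\theta)-T_{nK}(\theta)\big)}_{\text{tie term}}.
\end{align*}
\end{lemma}

\subsection{Sampling Term Bound}

\begin{lemma}[Sampling term bound]\label{lem:sampling}
For all $d\in(0,1)$ and $\theta\in(0,1]$, we have $A_{nK}(\theta)>\E[f_{KN^\circ}(\theta)]$.
\end{lemma}

\paragraph{Proof sketch}
Split the $nK$ singly labelled items into $K$ blocks of size $n$. Round the number of disagreements in each block down to an odd integer. The sequence $f_k(\theta)$ is concave along the odd integers, so Jensen's inequality applies when every block contains a disagreement. The remaining blocks act as random erasures, and their cost is controlled because $f_k(\theta)/k$ decreases. The full proof is in Appendix~\ref{app:terms}.

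\begin{remark}
The rounding removes the parity obstruction. It costs nothing in the comparison, because a majority over an even number of items is no better than a majority over one fewer.
\end{remark}

\subsection{Clipping Term Bound}

\begin{lemma}[Clipping term bound]\label{lem:clip}
For all $d\in(0,1)$ and $\theta\in(0,1]$, we have $\E[f_{KN^\circ}(\theta)]\ge A_n(\bar\theta)$.
\end{lemma}

Clipping also gives a way to check Assumption~\ref{ass:noise}. Write $\Theta^\tau=\clip(\Theta,-\tau,\tau)$.

\begin{lemma}[Sufficient conditions for admissibility]\label{lem:noise}
Assumption~\ref{ass:noise} holds if either
\begin{enumerate}
\item[(i)] $\theta>0$ and $\E[\Theta-\Theta^\tau]\ge0$ for every $\tau\in[0,1]$; or
\item[(ii)] the conditions \eqref{eq:dh} hold.
\end{enumerate}
\end{lemma}

\paragraph{Proof sketch}
Lemma~\ref{lem:clip} holds because the majority of all pooled votes is the likelihood-ratio test. For Lemma~\ref{lem:noise}, we write $f_K$ as a positive mixture of the functions $\clip(\cdot,-\tau,\tau)$ and argue one threshold at a time. The full proofs are in Appendix~\ref{app:terms}.

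\begin{remark}
Condition (i) does not involve $K$. It holds, for example, whenever $t(X)$ has positive mean and is independent of which classifiers are right.
\end{remark}

\subsection{Tie Term Bound}

\begin{lemma}[Tie term bound]\label{lem:tie}
For all $d\in(0,4/5]$ and $\theta\in(0,1]$, we have $T_n(\bar\theta)\ge T_{nK}(\theta)$.
\end{lemma}

\paragraph{Proof sketch}
A change of measure writes each tie probability as an exponential factor times the return probability of a symmetric lazy walk. The exponential factors are ordered by convexity. The return probabilities are moments of an arcsine law, and a sign-change argument reduces their comparison to walks of lengths $1$, $3$ and $6$. The full proof is in Appendix~\ref{app:tie}.

\begin{remark}
The constant $4/5$ comes from the identity $T_1(0)-T_3(0)=d(1-d)(4-5d)/2$.
\end{remark}

\subsection{Fixed-Design Comparison}\label{sec:fixed}

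The three bounds determine the range of disagreement probabilities for which the conjecture is true.

\begin{theorem}[Single labelling against majority voting]\label{thm:fixed}
Under Assumption~\ref{ass:noise}, and in particular under \eqref{eq:dh}, the following hold for every $n\ge1$ and odd $K\ge3$.
\begin{enumerate}
\item[(i)] If $d\le4/5$, then $W^0_{nK}(\theta)>W^0_n(\theta_K)$.
\item[(ii)] For every $d\in(0,1)$, we have $W^{1/2}_{nK}(\theta)>W^{1/2}_n(\theta_K)$.
\end{enumerate}
The constant $4/5$ is sharp. For every $d\in(4/5,1)$ and every constant reliability $t\in(0,1]$, there are two classifiers with disagreement probability $d$ and accuracies above $1/2$ such that $W^0_3(\theta)<W^0_1(\theta_3)$.
\end{theorem}

\begin{remark}
For a concrete counterexample to \eqref{eq:conj}, take $\alpha=0.46$ and $\beta=0.44$, let both classifiers be right otherwise, and let labels be correct with probability $0.9$. One item with three labels gives success probability $0.45944$. Three items with one label each give $3p^2-2p^3+0.03p<0.451$, where $p=0.458$. By part (ii), every such failure is caused by ties.
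\end{remark}

\subsection{Data-Dependent Designs}

We now allow the allocation to depend on the data. A \emph{design} requests at most $B$ labels, one at a time, each for a new item or for an earlier one. Its choices may depend on the labels received and on private randomness, but not on item features or predictions. Afterwards, a \emph{decision rule} sees this history and the predictions of both classifiers, presented in uniformly random order, and names the better one. Both may depend on $\alpha$, $\beta$ and the reliability.

\begin{assumption}[Balanced instance with constant noise]\label{ass:bal}
The reliability is a constant $t\in(0,1)$. The true label is uniform on $\{-1,1\}$ and independent of which classifiers are right.
\end{assumption}

The state of an item is summarised by $x=ay$, where $y$ is the posterior mean of its true label. For $x_1,\dots,x_m\in(-1,1)$, consider a uniform sign $H$ and observations $O_1,\dots,O_m$ that are independent given $H$, with
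\begin{equation}\label{eq:channel}
\Pr(O_i=\pm1\mid H)=\frac{d(1\pm Hx_i)}2,\qquad\Pr(O_i=0\mid H)=1-d.
\end{equation}
Let $\Err(x_1,\dots,x_m)$ be the Bayes error for recovering $H$. Let $\omega$ be a standard Cauchy variable, and put $\psi_\omega(x)=\sqrt{1-x^2}\cos(\omega\artanh x)$.

\begin{lemma}[A repeated label against a fresh one]\label{lem:relabel}
Let $t\in(0,1)$, $\theta=at$ and $y\in(-1,1)$. Let $y'=(y\pm t)/(1\pm ty)$ with probabilities $(1\pm ty)/2$. For every finite list $\mathbf x=(x_l)$ in $(-1,1)$,
\[
\E[\Err(ay',\mathbf x)]-\Err(ay,\theta,\mathbf x)
\ge\frac{d(1-d)}2\,\E\Big[(1-\psi_\omega(ay))(1-\psi_\omega(\theta))\prod_l\big(1-d+d\psi_\omega(x_l)\big)\Big].
\]
\end{lemma}

\paragraph{Proof sketch}
After a change of measure, the Bayes error is a Cauchy average of a product with one factor per item. Concavity lets us replace the repeated label by an independent vote that is available only when the old item is a disagreement. A fresh item has its own chance of being a disagreement, and this changes the product by the displayed amount. The full proof is in Appendix~\ref{app:adaptive}.

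\medskip
For $d\le1/2$, every factor on the right is nonnegative. Applying the lemma at each step of a design gives the second main result.

\begin{theorem}[Optimality among adaptive designs]\label{thm:adaptive}
Suppose Assumption~\ref{ass:bal} holds and $d\le1/2$. For every $B\ge1$, every design and decision rule succeed with probability at most $W^{1/2}_B(\theta)$. Single labelling attains this value. The inequality is strict if the design labels some item twice with positive probability.
\end{theorem}

\begin{remark}
Single labelling attains $W_B^{1/2}(\theta)$ whatever the class proportions, and it needs no knowledge of the parameters. It is therefore minimax optimal over all instances with the given $\alpha$, $\beta$ and $t$.
\end{remark}

\section{Special Cases}

\subsection{Independent or accurate classifiers}

If the classifiers err independently and have accuracies $p_b>p_w\ge1/2$, then $1-2d=(2p_b-1)(2p_w-1)\ge0$. Under arbitrary dependence, a disagreement requires an error, so $d\le2-p_b-p_w$. These two facts give the following.

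\begin{corollary}[Conditions in terms of accuracy]
Under \eqref{eq:dh}, the conjecture \eqref{eq:conj} holds for independent classifiers with accuracies at least $1/2$, and for every pair with mean accuracy at least $3/5$. Under Assumption~\ref{ass:bal}, the conclusion of Theorem~\ref{thm:adaptive} holds for independent classifiers with accuracies at least $1/2$, and for every pair with mean accuracy at least $3/4$.
\end{corollary}

\subsection{Settings in which repeated labels win}

The \emph{error exponent} of a method is the limit of $-B^{-1}\log\Pr(\text{failure})$ as the budget $B$ grows. The next result marks the limits of the two theorems.

\begin{proposition}[Limits of single labelling]\label{prop:limits}
\leavevmode
\begin{enumerate}
\item[(i)] Let $d>2/3$ and $B=3$, and let the reliability be constant, positive and small enough. With fair tie-breaking, labelling one item twice and another once, and summing the votes, beats single labelling.
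\item[(ii)] Suppose the reliability may vary across items, independently of the classifiers. Then keeping only unanimously labelled items can improve on the error exponent of single labelling by an arbitrarily large factor.
\item[(iii)] With three classes and constant, uniform label noise, a plurality vote of three labels can improve on the error exponent of single labelling by an arbitrarily large factor.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:limits}.

\begin{remark}
Part (iii) shows that even the asymptotic theorem of \citet{dorner2024} does not extend to more than two classes without further assumptions. Part (i) shows that Theorem~\ref{thm:adaptive} needs some bound on $d$. We do not determine the largest such bound, which lies in $[1/2,2/3]$.
\end{remark}

\section{Practical Implications}

A reward model acts as a binary classifier on pairs of responses. The conclusions below therefore also apply to preference benchmarks that satisfy the stated noise conditions.

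\subsection{Choice of clipping threshold}

A majority vote discards the size of the margin. One may hope to recover the loss by raising $\tau$, up to soft labels at $\tau=K$.

\begin{corollary}[No threshold favours repeated labels]\label{cor:tau}
Let the reliability be a constant in $(0,1)$, and let $d\le1/2$. For all $n\ge1$, $K\ge2$ and $\tau>0$,
\[
\Pr\big(\widehat J^{\,\tau}_{n,K}>0\big)+\tfrac12\Pr\big(\widehat J^{\,\tau}_{n,K}=0\big)<W^{1/2}_{nK}(\theta).
\]
\end{corollary}

Theorem~\ref{thm:adaptive} also covers the practice of collecting two labels and requesting a third only when they conflict, provided the total number of labels is capped at $B$.

\subsection{Budget allocation across items and labels}

Items may be costly to collect or to run the models on. As in the prefill and decode model of \citet{tang2026}, suppose an item costs $c\ge0$ and a label costs $1$. A budget $B$ then buys $\lfloor B/(c+K)\rfloor$ items with $K$ labels each. The next result concerns large budgets.

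\begin{corollary}[Critical item cost]\label{cor:cost}
If $c\le\pi/2-1$, then for every odd $K\ge3$ and every instance satisfying Assumption~\ref{ass:noise}, single labelling has a strictly larger error exponent than majority voting with $K$ labels. If $c>\pi/2-1$, there is an odd $K$ for which the reverse holds, for any $\alpha>\beta$ and all small enough constant reliabilities $t>0$.
\end{corollary}

Both corollaries are proved in Appendix~\ref{app:practice}.

\begin{remark}
The proof shows that, in the exponent, a majority-voted item is worth less than $1+2(K-1)/\pi$ singly labelled items.
\end{remark}

\section{Conclusions}

Separating sampling, clipping and ties settles the conjecture of Dorner and Hardt. It holds at every budget when the disagreement probability is at most $4/5$, and above that value it can fail only through ties. Under constant noise and disagreement probability at most $1/2$, no adaptive use of repeated labels matches single labelling on a balanced instance. Repeated labels can pay when items are expensive, when they reveal which items are reliable, or when there are more than two classes.

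\appendix

\section{Notation}

\begin{center}
\begin{tabular}{@{}ll@{}}
\toprule
\textbf{Symbol}&\textbf{Meaning}\\
\midrule
$n$, $K$, $B$&Number of items, labels per item, and budget.\\
$\alpha$, $\beta$&Probability that only the better, or only the worse, classifier is right.\\
$d$, $a$&Disagreement probability $\alpha+\beta$, and relative gap $(\alpha-\beta)/d$.\\
$t$, $\Theta$&Reliability, and its signed version on a disagreement.\\
$f_k(u)$&Mean of the majority of $k$ independent signs with mean $u$.\\
$\theta$, $\theta_K$, $\bar\theta$&$\E[\Theta]$, $\E[f_K(\Theta)]$, and $f_K(\theta)$.\\
$A_n$, $T_n$, $W_n^\lambda$&Mean sign of the score, tie probability, and success probability.\\
$N$, $N^\circ$&Number of disagreements, and its rounding down to an odd integer or $0$.\\
$b_j$, $\kappa_K$&$4^{-j}\binom{2j}{j}$, and $1+2(K-1)/\pi$.\\
$\Err$&Bayes error in the experiment \eqref{eq:channel}.\\
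\bottomrule
\end{tabular}
\end{center}

\section{Definitions and Lemmas}

\begin{lemma}[Majority of independent votes]\label{lem:maj}
Let $\theta\in(0,1]$.
\begin{enumerate}
\item[(i)] For $j\ge1$, we have $f_{2j}(\theta)=f_{2j-1}(\theta)=\theta\sum_{i=0}^{j-1}b_i(1-\theta^2)^i$. In particular, $k\mapsto f_k(\theta)$ is nondecreasing, and it is concave along the odd integers.
\item[(ii)] The ratio $f_k(\theta)/k$ is strictly decreasing in $k\ge1$.
\item[(iii)] For odd $K$ and $k\ge0$, we have $f_k(f_K(\theta))\le f_{kK}(\theta)$.
\item[(iv)] For $K=2j+1$ and $u\in[-1,1]$, we have $f_K'(u)=Kb_j(1-u^2)^j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $U$ be a sum of $k$ independent signs with mean $\theta$. Adding one more vote gives
\[
f_{k+1}(\theta)-f_k(\theta)=\theta\Pr(U=0)-\tfrac{1-\theta}2\Pr(U=1)+\tfrac{1+\theta}2\Pr(U=-1).
\]
The last two terms cancel by the binomial formula. Also, $\Pr(U=0)$ is $b_j(1-\theta^2)^j$ for $k=2j$, and $0$ for odd $k$. This proves the formula. The increments between consecutive odd integers are nonincreasing, because $b_j$ decreases.

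(ii) The step from $2j-1$ to $2j$ follows from (i). The recursion $(2j+2)b_{j+1}=(2j+1)b_j$ gives $\sum_{i<j}b_i=2jb_j$. Since $1-\theta^2<1$, for $j\ge1$ we obtain
\[
f_{2j}(\theta)>2j\,\theta b_j(1-\theta^2)^j=2j\big(f_{2j+1}(\theta)-f_{2j}(\theta)\big).
\]
This is the step from $2j$ to $2j+1$.

(iii) Let $P_\theta$ be the law of $kK$ independent signs with mean $\theta$. An odd function $g$ of these signs has mean $\frac12\sum_\epsilon g(\epsilon)(P_\theta(\epsilon)-P_{-\theta}(\epsilon))$. Subject to $|g|\le1$, this is maximised by the sign of the sum. The majority of $k$ block majorities is one such function, and its mean is $f_k(f_K(\theta))$.

(iv) Give each vote its own mean. The mean of the majority is affine in each of these, with slope equal to the probability that the other $2j$ votes tie. Summing the $K$ slopes proves the formula.
\end{proof}

\begin{lemma}[A P\'olya-type inequality]\label{lem:polya}
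For odd $K\ge3$ and $u\in[0,1]$, we have $1-f_K(u)^2\ge(1-u^2)^{\kappa_K}$.
\end{lemma}

\begin{proof}
Write $K=2j+1$ and $\kappa=\kappa_K=1+4j/\pi$. We first show that $(Kb_j)^2<\kappa$. The sequence $(4j+1)b_j^2$ increases, because $(4j+5)(2j+1)^2-(4j+1)(2j+2)^2=1$. Its limit is $4/\pi$ by Stirling's formula. Hence
\[
(Kb_j)^2<\frac{(4j+2)^2}{\pi(4j+1)}=\frac1\pi\Big(4j+3+\frac1{4j+1}\Big).
\]
This is less than $\kappa$ for $j\ge2$, as $3+1/9<\pi$. For $j=1$, we have directly $9/4<1+4/\pi$.

Let $g(u)=\sqrt{1-(1-u^2)^\kappa}$, and substitute $1-u^2=e^{-2s}$ with $s>0$. By Lemma~\ref{lem:maj}(iv),
\[
\Big(\frac{g'(u)}{f_K'(u)}\Big)^2=\frac{\kappa^2}{(Kb_j)^2}\,e^{(4j-3\kappa+3)s}\,\frac{\sinh s}{\sinh\kappa s}.
\]
The logarithm of the right side has second derivative $\kappa^2/\sinh^2\kappa s-1/\sinh^2s<0$. Its limit at $s=0$ is $\log(\kappa/(Kb_j)^2)>0$. It therefore changes sign at most once, from positive to negative. So $g-f_K$ first increases and then decreases. Since it vanishes at $0$ and $1$, it is nonnegative.
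\end{proof}

For $\gamma\in[0,1]$, let $v_k(\gamma)$ be the probability that a walk with steps $-1,0,1$, taken with probabilities $\gamma/2,1-\gamma,\gamma/2$, is at the origin after $k$ steps.

\begin{lemma}[Return probabilities]\label{lem:return}
If $0\le\gamma'\le\gamma\le4/5$, $n\ge1$, and $K\ge3$ is odd, then $v_{nK}(\gamma)\le v_n(\gamma')$.
\end{lemma}

\begin{proof}
By Fourier inversion, $v_k(\gamma)=\E[w^k]$, where $w=1-\gamma+\gamma\cos\Phi\in[-1,1]$ and $\Phi$ is uniform on $[0,\pi]$. This gives two facts.
\begin{enumerate}
\item[(a)] For odd $k$, the function $v_k$ is nonincreasing.
\item[(b)] For even $k$, the function $v_k$ is convex, and $v_l\le v_k$ for all $l\ge k$.
\end{enumerate}
We claim a third fact for $\gamma\le4/5$.
\begin{enumerate}
\item[(c)] We have $v_{k+2}(\gamma)\le v_k(\gamma)$ for odd $k\ge1$, and $v_{k+3}(\gamma)\le v_k(\gamma)$ for odd $k\ge3$.
\end{enumerate}

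If $\gamma\le1/2$, then $w\in[0,1]$ and (c) is immediate. Otherwise, put $r_0=2\gamma-1\in(0,1)$. The density of $w$ is
\[
g(r)=\frac{1}{\pi\sqrt{(1-r)(r+r_0)}}\quad\text{on }(-r_0,1),
\]
and zero elsewhere. For $0<r<r_0$ we have $g(-r)\ge g(r)$, because
\[
(1-r)(r+r_0)-(1+r)(r_0-r)=2r(1-r_0)>0.
\]
For odd $k$ and $l\in\{2,3\}$,
\[
v_k-v_{k+l}=\int_0^1r^k\Big[(1-r^l)g(r)-(1-(-r)^l)g(-r)\Big]\,dr.
\]
The bracket is nonpositive for $r<r_0$ and nonnegative for $r>r_0$. Consequently,
\[
v_{k+2}-v_{k+2+l}\ge r_0^2\,(v_k-v_{k+l}).
\]
By induction, it suffices to check $v_3\le v_1$ and $v_6\le v_3$ on $[1/2,4/5]$. The first follows from
\begin{equation}\label{eq:v13}
v_1(\gamma)-v_3(\gamma)=\tfrac12\gamma(1-\gamma)(4-5\gamma).
\end{equation}
For the second, counting paths gives
\[
v_6(\tfrac12)=\tfrac{231}{1024},\quad v_6(\tfrac23)=\tfrac{141}{729},\quad v_6(\tfrac45)=\tfrac{2841}{15625},\quad v_3(\tfrac23)=\tfrac7{27},\quad v_3(\tfrac45)=\tfrac15.
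\]
Since $v_6$ is convex and $v_3$ is nonincreasing, we have $v_6<7/27\le v_3$ on $[1/2,2/3]$, and $v_6<1/5\le v_3$ on $[2/3,4/5]$. This proves (c).

If $n$ is odd, then so is $nK$, and (c) and (a) give $v_{nK}(\gamma)\le v_n(\gamma)\le v_n(\gamma')$. If $n$ is even, then $nK\ge n+4$. Applying (b), (c), (a) and (b) in turn gives
\[
v_{nK}(\gamma)\le v_{n+4}(\gamma)\le v_{n+1}(\gamma)\le v_{n+1}(\gamma')\le v_n(\gamma').\qedhere
\]
\end{proof}

\begin{lemma}[Cram\'er's theorem for ternary sums; see {\citealp[Section~2.2]{dembo1998}}]\label{lem:cramer}
Let $G_1,G_2,\dots$ be independent, equal to $\pm1$ with probabilities $p_\pm$ and to $0$ otherwise, where $0\le p_-<p_+<1$. Then
\[
-\frac1n\log\Pr\Big(\sum_{i\le n}G_i\le0\Big)\longrightarrow-\log\Big(1-(\sqrt{p_+}-\sqrt{p_-})^2\Big).
\]
\end{lemma}

Fair tie-breaking changes a failure probability by a factor of at most $2$, so it does not affect this limit.

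\section{Proofs}

\subsection{Decomposition, sampling and clipping}\label{app:terms}

\begin{proof}[Proof of Lemma~\ref{lem:decomp}]
Increasing $u$ moves probability from $-1$ to $1$ in each summand of $S_n(u)$. Hence $W_n^\lambda$ is nondecreasing, and $W_n^\lambda(\theta_K)\le W_n^\lambda(\bar\theta)$. Now apply \eqref{eq:success}, and add and subtract $\E[f_{KN^\circ}(\theta)]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sampling}]
Write $f_k$ for $f_k(\theta)$. Let $N_1,\dots,N_K$ be independent copies of $N$. Their sum is $\Bin(nK,d)$, so Lemma~\ref{lem:maj}(i) gives
\[
A_{nK}(\theta)=\E[f_{N_1+\dots+N_K}]\ge\E[f_{N_1^\circ+\dots+N_K^\circ}].
\]
Put $D=\Pr(N\ge1)\in(0,1)$. Let $\xi_1,\dots,\xi_K$ be Bernoulli with mean $D$, and let $M_1,\dots,M_K$ have the law of $N^\circ$ given $N\ge1$, all independent. Then $\xi_rM_r$ has the law of $N^\circ$. Set
\[
L=\sum_{r=1}^KM_r,\qquad L'=\sum_{r=1}^K\xi_rM_r.
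\]
By Lemma~\ref{lem:maj}(ii), $f_{L'}\ge(L'/L)f_L$. This inequality is strict on the event $0<L'<L$, which has positive probability. Since $\E[L'\mid M_1,\dots,M_K]=DL$, we get
\[
A_{nK}(\theta)\ge\E[f_{L'}]>D\,\E[f_L].
\]
The integers $KM_1,\dots,KM_K$ are odd, and so is their average $L$. Concavity along the odd integers gives $f_L\ge K^{-1}\sum_rf_{KM_r}$. Therefore
\[
D\,\E[f_L]\ge D\,\E[f_{KM_1}]=\E[f_{KN^\circ}].\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:clip}]
By Lemma~\ref{lem:maj}(i) and (iii),
\[
A_n(\bar\theta)=\E[f_N(\bar\theta)]=\E[f_{N^\circ}(f_K(\theta))]\le\E[f_{KN^\circ}(\theta)].\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
(i) The function $f_K$ is odd. By Lemma~\ref{lem:maj}(iv), $f_K'(1)=0$ and $f_K''\le0$ on $[0,1]$. Hence
\[
f_K(u)=\int_0^1\clip(u,-\tau,\tau)\,\big(-f_K''(\tau)\big)\,d\tau\qquad(|u|\le1),
\]
since both sides vanish at $0$ and have the same derivative. The hypothesis gives $\E[\Theta^\tau]\le\min(\theta,\tau)=\clip(\theta,-\tau,\tau)$. Integrating against $-f_K''$ yields $\theta_K\le f_K(\theta)$.

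(ii) Let $\Theta_0$ equal $t_b$ with probability $\alpha/d$, and $-t_w$ otherwise. Its mean is $\theta=(\alpha t_b-\beta t_w)/d>0$. Moreover,
\[
d\,\E[\Theta_0-\Theta_0^\tau]=\alpha(t_b-\tau)_+-\beta(t_w-\tau)_+\ge0.
\]
Part (i) gives $\E[f_K(\Theta_0)]\le f_K(\theta)$. The last inequality in \eqref{eq:dh} says precisely that $\theta_K\le\E[f_K(\Theta_0)]$.
\end{proof}

\subsection{Ties and the fixed-design comparison}\label{app:tie}

\begin{proof}[Proof of Lemma~\ref{lem:tie}]
For $u\in[0,1]$, define
\[
\sigma(u)=\sqrt{1-u^2},\qquad R(u)=1-d+d\sigma(u),\qquad\gamma(u)=\frac{d\sigma(u)}{R(u)}.
\]
A path that ends at zero has equally many up and down steps. Its probability is unchanged if both $d(1\pm u)/2$ are replaced by their geometric mean $d\sigma(u)/2$. Normalising the new weights gives
\[
T_k(u)=R(u)^k\,v_k(\gamma(u)).
\]
By Lemma~\ref{lem:polya} and strict convexity of $s\mapsto s^{\kappa_K}$,
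\begin{equation}\label{eq:R}
R(\bar\theta)\ge1-d+d\sigma(\theta)^{\kappa_K}>R(\theta)^{\kappa_K}.
\end{equation}
This holds for all $d\in(0,1)$. As $\kappa_K<K$ and $R(\theta)<1$, it implies $R(\theta)^{nK}\le R(\bar\theta)^n$.

The function $\gamma(u)$ decreases from $\gamma(0)=d$, and $\bar\theta\ge\theta$. Thus $\gamma(\bar\theta)\le\gamma(\theta)\le4/5$. Lemma~\ref{lem:return} gives $v_{nK}(\gamma(\theta))\le v_n(\gamma(\bar\theta))$. Multiplying the two inequalities proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
In Lemma~\ref{lem:decomp}, the sampling term is positive by Lemma~\ref{lem:sampling}, and the clipping term is nonnegative by Lemma~\ref{lem:clip}. For $d\le4/5$, the tie term is nonnegative by Lemma~\ref{lem:tie}, which proves (i). For $\lambda=1/2$, its coefficient is zero, which proves (ii).

Now fix $d\in(4/5,1)$ and $t\in(0,1]$. For $0<\eta<1-d$, take $\alpha=(d+\eta)/2$ and $\beta=(d-\eta)/2$, and let both classifiers be right otherwise. The worse accuracy is $1-\alpha>1/2$. As $\eta\to0$, both $\theta=\eta t/d$ and $\theta_3=\eta f_3(t)/d$ tend to zero. Therefore
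\[
W_3^0(\theta)-W_1^0(\theta_3)\longrightarrow\tfrac12\big(v_1(d)-v_3(d)\big),
\]
and this limit is negative by \eqref{eq:v13}.
\end{proof}

\subsection{Data-dependent designs}\label{app:adaptive}

\begin{proof}[Proof of Lemma~\ref{lem:relabel}]
Let $P_\pm$ be the law of the observations \eqref{eq:channel} given $H=\pm1$. Then
\[
\Err(x_1,\dots,x_m)=\frac12\sum_o\min\{P_+(o),P_-(o)\}
=\frac12\sum_o\sqrt{P_+(o)P_-(o)}\,\exp\Big(-\Big|\sum_io_i\artanh x_i\Big|\Big).
\]
The first expression is a sum of minima of functions affine in $x_i$, so $\Err$ is concave in each coordinate. Substituting $e^{-|s|}=\E[e^{\mathrm i\omega s}]$ in the second and summing over $o$ gives
\begin{equation}\label{eq:fourier}
\Err(x_1,\dots,x_m)=\frac12\,\E\prod_{i=1}^m\big(1-d+d\psi_\omega(x_i)\big).
\end{equation}
In particular, $\Err$ is even in each coordinate. We may therefore assume $y\ge0$. Put $x=ay$.

\emph{Step 1: replacing the repeated label.}
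The variable $|ay'|$ takes the values
\[
r_\pm=\frac{|x\pm\theta|}{1\pm ty}\quad\text{with probabilities }\frac{1\pm ty}2.
\]
Let $U$ take the values
\[
u_\pm=\frac{|x\pm\theta|}{1\pm x\theta}\quad\text{with probabilities }\frac{1\pm x\theta}2.
\]
Both variables have mean $\max(x,\theta)$. Since $x\theta=a^2ty\le ty$, we have $u_-\le r_-$ and $r_+\le u_+$. Also $r_-\le r_+$, because $r_\pm=a\tanh|\artanh y\pm\artanh t|$. On $[u_-,u_+]$, the concave function $\Err(\cdot,\mathbf x)$ lies above its chord. It follows that
\[
\E[\Err(ay',\mathbf x)]\ge\E[\Err(U,\mathbf x)].
\]

\emph{Step 2: comparing with a fresh item.}
The addition formulas for $\tanh$ give
\[
\artanh u_\pm=|\artanh x\pm\artanh\theta|,\qquad
(1\pm x\theta)\sqrt{1-u_\pm^2}=\sqrt{1-x^2}\sqrt{1-\theta^2}.
\]
Hence, for each fixed $\omega$, the mean of $\psi_\omega(U)$ is $\psi_\omega(x)\psi_\omega(\theta)$. For any real $p$ and $q$,
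\[
(1-d+dpq)-(1-d+dp)(1-d+dq)=d(1-d)(1-p)(1-q).
\]
Take $p=\psi_\omega(x)$ and $q=\psi_\omega(\theta)$, and use \eqref{eq:fourier}. This shows that $\E[\Err(U,\mathbf x)]-\Err(x,\theta,\mathbf x)$ equals the right side of the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
If the design stops early, spend the remaining labels on new items. The decision rule can ignore them, so we may assume that exactly $B$ labels are used.

Let $H=1$ if the better classifier is presented first, and $H=-1$ otherwise. Let $\mathcal F_k$ be generated by the design's randomness and its first $k$ requests and labels. Each request is a function of the preceding history, so the likelihood of the true labels factorises over items. Given $\mathcal F_k$, they are therefore independent, with means that we denote by $y_i^{(k)}\in(-1,1)$. By Assumption~\ref{ass:bal}, $H$ and the events describing which classifiers are right are independent of the true labels and of $\mathcal F_k$.

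Let $O_i$ be the first classifier's prediction if the two disagree on item $i$, and $0$ otherwise. On a disagreement, the first classifier is right with probability $(1+Ha)/2$. So, given $\mathcal F_B$, the $O_i$ follow \eqref{eq:channel} with $x_i=ay_i^{(B)}$. The common prediction on an agreement, and the predictions on unlabelled items, contribute likelihood factors that do not depend on $H$. The conditional Bayes error is thus $\Err\big((ay_i^{(B)})_i\big)$.

With $i$ ranging over the items labelled so far, define
\[
V_k=\Err\big((ay_i^{(k)})_i,\underbrace{\theta,\dots,\theta}_{B-k}\big).
\]
Every decision rule fails with probability at least $\E[V_B]$. When all $x_i$ equal $\theta$, the Bayes rule in \eqref{eq:channel} is the sign of $\sum_iO_i$. Hence $V_0=1-W_B^{1/2}(\theta)$.

Suppose request $k+1$ is for a new item. Its posterior mean becomes $\pm t$, so $V_{k+1}=V_k$ by evenness. Suppose instead that it is for an old item with posterior mean $y$. By Bayes' rule, the updated mean has the law of $y'$ in Lemma~\ref{lem:relabel}. Apply that lemma with $\mathbf x$ consisting of the other items and $B-k-1$ copies of $\theta$. Since $-1<\psi_\omega\le1$ and $d\le1/2$, each factor $1-d+d\psi_\omega(x_l)$ is positive. Thus $\E[V_{k+1}\mid\mathcal F_k]\ge V_k$, and $\E[V_B]\ge V_0$.

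When an item receives its second label, $|ay|=\theta$. Since $\psi_\omega(\theta)\le\sqrt{1-\theta^2}<1$, the conditional increment at that step is strictly positive. If such a step occurs with positive probability, then $\E[V_B]>V_0$.
\end{proof}

\subsection{Settings in which repeated labels win}\label{app:limits}

\begin{proof}[Proof of Proposition~\ref{prop:limits}]
(i) On a disagreement with $m$ labels, the votes $z_1,\dots,z_m$ have probability $2^{-m}(1+at\sum_jz_j+O(t^2))$. Let $Z$ be the sum of all votes in a fixed design. Then $\E[\sign Z]=at\,\E_0|Z|+O(t^2)$, where $\E_0$ denotes expectation at $t=0$. The mean absolute sum of $0,1,2,3$ fair signs is $0,1,1,3/2$, respectively. So $\E_0|Z|$ equals $1-(1-d)^3+d^3/2$ for three single labels, and $1-(1-d)^2+d^2/2$ for the other design. The second value exceeds the first by $d(1-d)(3d-2)/2>0$.

(ii) Fix $d$ and take $\beta=0$. Put $\eta=2^{-K}$. Let $t(X)=1$ with probability $\eta$ and $t(X)=0$ otherwise, independently of the classifiers. Then $\theta=\eta$. By Lemma~\ref{lem:cramer}, single labelling has exponent $(1+o(1))d\eta^2/2$ as $K\to\infty$. Now collect $K$ labels per item and score only the unanimous items. This gives $p_+=d\eta(2-\eta)$ and $p_-=d\eta(1-\eta)$. The exponent per label is $(1+o(1))d(\sqrt2-1)^2\eta/K$, and its ratio to the first exponent diverges.

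(iii) Let each label equal each of the two wrong classes with probability $r$, where $r\to0$. With probability $r^2$, only the better classifier is right. With probability $1/4$, the classifiers give different wrong answers. Otherwise both are right. As before, they are ranked by test accuracy. A single label gives
\[
p_+=r^2(1-2r)+r/4,\qquad p_-=r^3+r/4,
\]
so its exponent is $(1+o(1))r^3$. A plurality of three labels, with ties broken uniformly, selects each wrong class with probability $5r^2-6r^3$. It gives $p_+=(1+o(1))9r^2/4$ and $p_-=(1+o(1))5r^2/4$. Its exponent per label is $(1+o(1))(3-\sqrt5)^2r^2/12$, and the ratio again diverges.
\end{proof}

\subsection{Clipping threshold and budget allocation}\label{app:practice}

\begin{proof}[Proof of Corollary~\ref{cor:tau}]
The joint law of the $Z_{i,j}$ depends only on $\alpha$, $\beta$ and $t$, so we may impose Assumption~\ref{ass:bal}. Exchanging the classifiers negates the score. Its sign, with fair tie-breaking, therefore defines a decision rule whose success probability is the left side. The design labels an item twice, so Theorem~\ref{thm:adaptive} with $B=nK$ gives the strict inequality.
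\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cost}]
Put $I(u)=-\log R(u)$ for $u\ge0$, with $R$ as in Appendix~\ref{app:tie}. Put $I(u)=0$ for $u<0$, where the failure probability is at least $1/2$. By Lemma~\ref{lem:cramer}, the exponents of single labelling and majority voting are $I(\theta)/(c+1)$ and $I(\theta_K)/(c+K)$.

Suppose $c\le\pi/2-1$. Then $(c+K)/(c+1)\ge\kappa_K$. Since $I$ is nondecreasing, \eqref{eq:R} gives
\[
I(\theta_K)\le I(\bar\theta)<\kappa_KI(\theta)\le\frac{c+K}{c+1}\,I(\theta).
\]

Suppose $c>\pi/2-1$. By Lemma~\ref{lem:maj}(iv) and Stirling's formula, $f_K'(0)^2/K\to2/\pi>1/(c+1)$ along odd $K$. Choose an odd $K$ with $f_K'(0)^2>(c+K)/(c+1)$. For a constant reliability $t$, we have $\theta=at$ and $\theta_K=af_K(t)$. Since $I(u)\sim du^2/2$ as $u\downarrow0$, the ratio $I(\theta_K)/I(\theta)$ tends to $f_K'(0)^2$ as $t\downarrow0$. It therefore exceeds $(c+K)/(c+1)$ for all small enough $t$.
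\end{proof}

\end{document}
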